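# A Frequency Domain Bootstrap for High-Dimensional Stationary Processes, Uniformly over Square-Integrable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate frequency domain hybrid bootstrap (MFHB) of Meyer and Paparoditis is known to be consistent when the dimension, the number of integrated periodograms and their weight functions are fixed. We show that it is not uniformly valid in the weights, and we introduce a variant which adds its two ingredients instead of rescaling one by the other. For this variant we prove a finite sample error bound for the joint law of $J$ integrated periodograms and of smooth functions of them. The process must be a function of i.i.d. innovations with $q\ge 8$ moments, whose physical dependence coefficients are summable with weight $1+|l|$. The bound is uniform over all weights in the unit ball of $L^2$, depends on the dimension only through $J$, and needs no lower bound on the spectral density matrix. If the dependence condition holds for all $q$ with polynomially growing constants, then $J$ may be as large as $\exp(n^c)$ for a small $c>0$. The bound is in the Lévy distance for rectangles and includes statistics without a normal limit. For weights bounded by $n^{1/2-c'}$ and variances bounded away from zero, consistency also holds in the Kolmogorov distance. The exponent $1/2$ is critical for the latter statement.

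## 1. Introduction

Cross-covariances, spectral distribution functions, lag-window estimators and periodogram ordinates are all integrals of the periodogram against a weight function. Simultaneous inference involves many such statistics at once, often more than there are observations, and their weights change with the sample size $n$. Bootstrapping them jointly is difficult because their behaviour differs. Covariances at small lags are asymptotically normal with a variance that involves fourth-order cumulants. At large lags these cumulants drop out, and periodogram ordinates are not asymptotically normal at all.

In the time domain, results on simultaneous inference rest on normal approximation. Xiao and Wu (2014) study the largest deviation of univariate sample autocovariances. Zhang and Cheng (2014) develop block multiplier methods for high-dimensional means and approximately linear statistics. Zhang, Paparoditis and Politis (2021) bootstrap polynomially many square-summable combinations of univariate autocovariances, with lags up to a small power of $n$. For lag-window estimators, Kreiss, Leucht and Paparoditis (2024) construct univariate confidence bands. Chang, Jiang, McElroy and Shao (2023) treat high-dimensional, geometrically mixing series with truncation lag $o(n^{1/9})$. For independent data, Koike (2019b) gives high-dimensional normal approximations for homogeneous sums, and Cai and Hu (2026) give Gaussian chaos approximations for canonical $U$-statistics.

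In the frequency domain, the methods of Franke and Härdle (1992) and Dahlhaus and Janas (1996) generate independent ordinates and therefore miss the fourth-order terms. Meyer, Paparoditis and Kreiss (2020) restore these terms by convolved subsampling. The multivariate version is the MFHB of Meyer and Paparoditis (2021), which is the starting point of the present paper. Their Theorems 3.10 and 3.11 establish consistency for a fixed dimension and finitely many fixed bounded weights. They assume cumulant conditions of order up to eight, a spectral density matrix with eigenvalues bounded away from zero, and a subsample length $b$ with $b^3/n\to0$.

Yu, Kaiser and Nordman (2023) substantially weakened the moment and block length conditions of the univariate procedure. Hybrid procedures also exist for Whittle estimators (Kreiss and Paparoditis (2021)), spatial data (Bera, Nordman and Bandyopadhyay (2025)) and functional time series (Rademacher, Kreiss and Paparoditis (2026)). To our knowledge, no available bootstrap result for nonlinear time series covers a growing number of arbitrary weights.

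This paper provides such a result. The MFHB cannot be used unchanged, since it can fail for a single autocovariance at a growing lag (Example 2.4). We keep its two ingredients, Gaussian pseudo Fourier transforms and periodograms of subsamples, and let each supply a lag-dependent share of the variance. The resulting *additive MFHB* inverts no matrix. Theorem 3.4 bounds its error for arbitrary dimension and arbitrary square-integrable weights, and Theorem 3.5 does the same for smooth functions. One resampling scheme thus covers all lags, all bandwidths and the periodogram ordinates jointly.

These two theorems use physical dependence coefficients in place of cumulants, and we do not claim that their rates are optimal. Theorem 3.7 complements them for a fixed process and any $b\to\infty$ with $b/n\to0$. It shows that four moments suffice for uniformity in a fixed number of weights, and that summable cumulants up to order eight suffice for fixed weights.

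Section 2 contains the assumptions and examples. Section 3 describes the procedure and states the results. Section 4 discusses the parameters and the admissible number of statistics. Proofs are in the Appendix.

## 2. Preliminaries and basic results

We write $\|Y\|_p$ for the $L^p$ norm of a random variable and $Y^c=Y-EY$. Vector norms are $|\cdot|_2$ and $|\cdot|_\infty$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes absolute constants.

Let $(e_t)_{t\in\mathbb Z}$ be i.i.d. random elements and let
$$X(t)=(X_1(t),\dots,X_m(t))^\top=\mathcal H\big((e_{t-l})_{l\in\mathbb Z}\big)\in\mathbb R^m$$
have mean zero. Unless stated otherwise, the process and its dimension may depend on $n$. Replacing $e_0$ by an independent copy turns $X(t)$ into $X'(t)$. Following Wu (2005), put $\delta_q(l)=\max_r\|X_r(l)-X_r'(l)\|_q$.

**Assumption 1.** For some $q\ge4$ and $K>0$, the components of $X(0)$ belong to $L^q$ and $\sum_{l\in\mathbb Z}(1+|l|)\,\delta_q(l)\le K$.

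The condition does not restrict the dependence between components. For example, consider a two-sided linear process $\sum_l\Psi_le_{t-l}$ whose innovations have independent, centred, uniformly sub-Gaussian coordinates, and suppose that $\sum_l(1+|l|)\max_r|(\Psi_l)_{r\cdot}|_2$ is bounded. This process and its centred componentwise 1-Lipschitz transforms satisfy Assumption 1 for every $q$ with $K=O(\sqrt q)$.

Let $\gamma_{rs}(h)=EX_r(h)X_s(0)$. The spectral density matrix $f$ and the periodogram matrix $I$ have entries
$$f_{rs}(\lambda)=\frac1{2\pi}\sum_h\gamma_{rs}(h)e^{-ih\lambda},\qquad I_{rs}(\lambda)=\frac1{2\pi n}\sum_{t,u=1}^nX_r(t)X_s(u)e^{-i(t-u)\lambda}.$$
Write $M(\varphi,I_{rs})=\int_{-\pi}^\pi\varphi(\lambda)I_{rs}(\lambda)\,d\lambda$. Given triples $(\varphi_j,r_j,s_j)$, $j=1,\dots,J$, we consider
$$M_n=\big(M(\varphi_j,I_{r_js_j})\big)_{j\le J},\qquad M=\big(M(\varphi_j,f_{r_js_j})\big)_{j\le J},\qquad V_n=\sqrt n\,(M_n-M).$$
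Repeating statistics and deleting unused components, we may assume $J\ge3$ and $m\le2J$.

**Assumption 2.** $\frac1{2\pi}\int_{-\pi}^\pi|\varphi_j(\lambda)|^2d\lambda\le1$ and $\varphi_j(-\lambda)=\overline{\varphi_j(\lambda)}$ for all $j$.

The weights may depend on $n$ in any way. The symmetry makes $V_n$ real and costs no generality. Indeed, every $\varphi\in L^2$ equals $\varphi'+i\varphi''$ with $\varphi',\varphi''$ symmetric in this sense, and these give the real and imaginary parts of the statistic. Complex statistics, with their covariance and relation matrices, are therefore covered by doubling $J$.

The Fourier coefficients $a_j(h)=\frac1{2\pi}\int\varphi_j(\lambda)e^{-ih\lambda}d\lambda$ are real and satisfy $\sum_ha_j(h)^2\le1$. For an integer interval $B$ put
$$Q_{j,B}(x)=\sum_{t,u\in B}a_j(t-u)\,x_{r_j}(t)\,x_{s_j}(u).$$
Then $M_{n,j}=n^{-1}Q_{j,[1,n]}(X)$ and $M_j=\sum_ha_j(h)\gamma_{r_js_j}(h)$.

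**Lemma 2.1.** *Under Assumptions 1 and 2,*
$$\sum_h(1+|h|)|\gamma_{rs}(h)|\le K^2,\qquad|EV_{n,j}|\le K^2n^{-1/2},\qquad\|V_{n,j}^c\|_{q/2}\le2qK^2.$$

**Example 2.2.** The weight $e^{ih\lambda}$ gives the sample cross-covariance $\hat\gamma_{rs}(h)$. Every lag $|h|<n$ is admitted.

**Example 2.3.** Let $\ell\le n$, let $|W|\le1$, and take $a(h)=(2\ell)^{-1/2}W(h/\ell)\cos(h\lambda)1_{\{|h|<\ell\}}$, or the same with a sine. This gives the suitably normalised real or imaginary part of a lag-window estimator at frequency $\lambda$, centred at the correspondingly smoothed spectral density. Here $\sup|\varphi|\le\sqrt{2\ell}$. For $\ell=n$ and $W\equiv1$ we obtain periodogram ordinates.

**Example 2.4 (the MFHB is not uniformly valid).** For a single real statistic, the MFHB rescales a Wishart-based replicate to have variance $G_n^\circ=G_n^*+(G_n^+-C_n^+)$, in the notation of Meyer and Paparoditis (2021). Let $m=1$, let the $X(t)$ be i.i.d. with variance one and eight moments, and choose $b$ and $\hat f$ as required there. Take $\varphi(\lambda)=\cos(b\lambda)$. Then $V_n=\sqrt n\,\hat\gamma(b)$ has variance $1-b/n\to1$, and
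$$G_n^*=\frac{16\pi^2}{n}\sum_{l=1}^{[n/2]}\cos^2(2\pi bl/n)\,\hat f(2\pi l/n)^2\xrightarrow{P}1.$$
The correction $G_n^+-C_n^+$ evaluates $\varphi$ only at the points $2\pi l/b$, where $\varphi=1$. It therefore equals the correction for $\varphi\equiv1$, which tends to $EX(0)^4-3$ by Lemma 3.9(ii) of that paper. Hence $G_n^\circ\to EX(0)^4-2$ in probability. This is wrong unless $EX(0)^4=3$. For uniformly distributed data the limit is $-1/5$, so the procedure is undefined with probability tending to one.

We use two distances between the laws of random vectors $U$ and $U'$. Let $R$ range over closed, possibly unbounded, rectangles, and let $R^\epsilon$ be the closed $\epsilon$-neighbourhood of $R$ for $|\cdot|_\infty$. The Lévy distance $\mathcal L(U,U')\le 1$ is the infimum of all $\epsilon>0$ such that, for all $R$,
$$P(U\in R)\le P(U'\in R^\epsilon)+\epsilon\quad\text{and}\quad P(U'\in R)\le P(U\in R^\epsilon)+\epsilon.$$
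In fixed dimension it metrises weak convergence. The Kolmogorov distance is $\mathcal K(U,U')=\sup_R|P(U\in R)-P(U'\in R)|$. For bootstrap variables both distances refer to the conditional law given the data, as do $E^*$ and $\mathrm{Cov}^*$.

## 3. The additive multivariate frequency domain hybrid bootstrap

### 3.1. The procedure for integrated periodograms

Let $2\le b\le n/2$ and $N=n-b+1$.

**Step I.1.** Choose an estimator $\hat f$ of $f$ which is Hermitian, nonnegative definite and satisfies $\hat f(-\lambda)=\hat f(\lambda)^\top$.

**Step I.2.** Put $\mu_l=\pi l/n$. Generate independent centred normal vectors $d^*(\mu_l)$, $l=0,\dots,n$, with covariance matrices $\hat f(\mu_l)$. They are real for $l\in\{0,n\}$ and circularly symmetric complex otherwise. Let $d^*(-\mu_l)$ be the entrywise conjugate of $d^*(\mu_l)$, and set
$$X^*(t)=\sqrt{\pi/n}\sum_{l=-n+1}^nd^*(\mu_l)e^{it\mu_l},\qquad t=1,\dots,n.$$

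**Step II.1.** For $t=1,\dots,N$, let $I_t$ be the periodogram matrix of $X(t),\dots,X(t+b-1)$. Form $Y_t=(T_t,S_t)\in\mathbb R^{J+m}$, where
$$T_{t,j}=\sqrt b\,M(\varphi_j,I_{t;r_js_j}),\qquad S_t=b^{-1/2}\sum_{u=t}^{t+b-1}X(u).$$
Let $\tilde Y$ be the average of the $Y_t$.

**Step II.2.** With i.i.d. standard normal $\xi_t^+$, independent of Step I, put
$$(V_n^+,S^+)=N^{-1/2}\sum_{t=1}^N\xi_t^+(Y_t-\tilde Y).$$

**Step III.1.** Let $I^\circ$ be the periodogram matrix of
$$X^\circ(t)=X^*(t)-\frac1n\sum_{u=1}^nX^*(u)+n^{-1/2}S^+,\qquad t=1,\dots,n.$$

**Step III.2.** Let $w(h)=\sqrt{\min(1,|h|/b)}$ and $\varphi_j^\circ(\lambda)=\sum_{|h|<n}w(h)a_j(h)e^{ih\lambda}$. Approximate the law of $V_n$ by that of $V_n^\circ$, where
$$V_{n,j}^\circ=V_{n,j}^++\sqrt n\,M\big(\varphi_j^\circ,\,I^\circ_{r_js_j}-E^*I^\circ_{r_js_j}\big).$$

**Remark 3.1.**

(i) A subsample contains only $(b-|h|)_+$ pairs at lag $h$. So $V_n^+$ supplies the share $(1-|h|/b)_+$ of the second-order variance at that lag, together with the fourth-order terms. The second summand supplies the remaining share $w(h)^2$. For fixed weights it is asymptotically negligible, while for weights supported on lags $|h|\ge b$ it is the whole replicate. Slowly varying cutoffs whose squares sum to one are familiar from the IMS localisation formula; see Cycon et al. (1987).

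(ii) A weight concentrated near frequency zero can make the statistic depend on the squared sample mean. The sample mean is correlated with the sample covariances through third-order cumulants. Step III.1 reproduces this correlation.

(iii) Step I.2 is circulant embedding, used with estimated spectra by Percival and Constantine (2006). Step II.2 applies Gaussian multipliers to overlapping blocks, as in Zhou (2013).

### 3.2. Smooth functions of integrated periodograms

Let $g:\mathbb R^J\to\mathbb R^L$ be measurable. By repeating statistics we may assume $L\le J$. We approximate the law of $W_n=\sqrt n\,(g(M_n)-g(M))$ by that of
$$W_n^\circ=\sqrt n\,\big(g(M_n+n^{-1/2}V_n^\circ)-g(M_n)\big).$$
No derivative has to be computed.

**Assumption 3.** For some $K_g>0$, each $g_l$ is twice continuously differentiable on $\{x:|x-M|_\infty\le1/K_g\}$. On this cube $\sum_{j,j'}|\partial_{jj'}g_l|\le K_g$, and $\sum_j|\partial_jg_l(M)|\le1$.

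Up to a constant factor, any collection of cross-correlations satisfies this assumption if the $\gamma_{rr}(0)$ are bounded away from zero.

### 3.3. Bootstrap validity

Put
$$\Lambda=qJ^{4/q},\qquad\omega=\sqrt{\frac{\log b}{b}},\qquad\eta=K^{-2}\max_{r,s}\sup_\lambda|\hat f_{rs}(\lambda)-f_{rs}(\lambda)|.$$
Note that $\Lambda\ge\log J\ge1$. Conditionally on the data, $(V_n^+,S^+)$ is normal with covariance matrix $\hat\Omega=N^{-1}\sum_t(Y_t-\tilde Y)(Y_t-\tilde Y)^\top$. Let $\Omega=\mathrm{Cov}(Y_1)$, and let $|\cdot|_{\max}$ denote the largest absolute entry of a matrix. For $\psi\in C^3(\mathbb R^J)$ put
$$\langle\psi\rangle_i=\sup_x\sum_{j_1,\dots,j_i}|\partial_{j_1\cdots j_i}\psi(x)|.$$
We call $\psi$ a test function if these quantities are finite for $i=1,2,3$.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold with $q\ge8$ and $K=1$. Then $E|\hat\Omega-\Omega|_{\max}\le C\Lambda^2\sqrt{b/n}$.*

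**Lemma 3.3.** *Under the same assumptions put $\Delta=\eta+|\hat\Omega-\Omega|_{\max}$ and $\vartheta=\Delta+\omega+\sqrt{b/n}$. On the event $\{\Delta\le1\}$ we have $|\mathrm{Cov}^*(V_n^\circ)-\mathrm{Cov}(V_n)|_{\max}\le C\vartheta$ and, for every test function $\psi$,*
$$|E\psi(V_n)-E^*\psi(V_n^\circ)|\le C\Big(\langle\psi\rangle_1\Lambda\omega+\langle\psi\rangle_2\Lambda\vartheta+\langle\psi\rangle_3\Lambda^3\sqrt{b/n}\Big).$$

These lemmas yield the main result. Its rate is
$$\varrho_n=\Lambda^{2/3}\Big\{\omega^{1/3}+\big(E\min(\eta,1)\big)^{1/3}\Big\}+\Lambda^{5/4}(b/n)^{1/8}.$$

**Theorem 3.4.** *Let Assumptions 1 and 2 hold with $q\ge8$, and let $2\le b\le n/2$.*

*(i) We have $E\,\mathcal L(V_n/K^2,V_n^\circ/K^2)\le C\varrho_n$.*

*(ii) The covariance matrices satisfy*
$$E\min\big\{1,K^{-4}|\mathrm{Cov}^*(V_n^\circ)-\mathrm{Cov}(V_n)|_{\max}\big\}\le C\big(\omega+E\min(\eta,1)+\Lambda^2\sqrt{b/n}\big).$$

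*(iii) Suppose also that $\sup|\varphi_j|\le\kappa\sqrt n$ and $\mathrm{Var}(V_{n,j})\ge\sigma^2K^4$ for all $j$, where $0<\sigma\le1$. With $G\sim\mathcal N(0,\mathrm{Cov}(V_n))$,*
$$\mathcal K(V_n,G)+E\,\mathcal K(V_n,V_n^\circ)\le C\sigma^{-1}\sqrt{\log J}\,\big(\varrho_n+\Lambda^{2/3}\kappa^{1/3}\big).$$

**Theorem 3.5.** *Let Assumptions 1 to 3 hold with $q\ge8$, let $2\le b\le n/2$, and put $\varrho_n'=\varrho_n+\Lambda KK_g^{1/2}n^{-1/4}$. Then*
$$E\,\mathcal L(W_n/K^2,W_n^\circ/K^2)\le C\varrho_n'.$$
*Let $D$ be the Jacobi matrix of $g$ at $M$. If $\sup|\varphi_j|\le\kappa\sqrt n$ for all $j$ and every coordinate of $DV_n$ has variance at least $\sigma^2K^4$, where $0<\sigma\le1$, then*
$$E\,\mathcal K(W_n,W_n^\circ)\le C\sigma^{-1}\sqrt{\log J}\,\big(\varrho_n'+\Lambda^{2/3}\kappa^{1/3}\big).$$

**Remark 3.6.** Consistency in $\mathcal K$ can fail for weights of size $\sqrt n$. Let $n$ be even, let $m=J=n$, and let all $X_r(t)$ be independent random signs. Take $r_j=s_j=j$ and $a_j(h)=(2n)^{-1/2}1_{\{|h|<n\}}$, so that $\sup|\varphi_j|\le\sqrt{2n}$. Then
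$$V_{n,j}=2^{-1/2}\Big(n^{-1}\big(\textstyle\sum_tX_j(t)\big)^2-1\Big)$$
has variance $1-1/n$. Each of the $n$ independent sums vanishes with probability of order $n^{-1/2}$, so $P(\min_jV_{n,j}=-2^{-1/2})\to1$. Each $V_{n,j}^\circ$ is a centred polynomial in normal variables and has no atom at $-2^{-1/2}$. Hence $\mathcal K(V_n,V_n^\circ)\ge1/2-o(1)$.

For a fixed process the assumptions can be relaxed.

**Theorem 3.7.** *Let the process and $J$ be fixed, and let $b\to\infty$ and $b/n\to0$.*

*(i) If Assumption 1 holds with $q=4$ and $\eta\to0$ in probability, then $\sup E\,\mathcal L(V_n,V_n^\circ)\to0$. The supremum is over all weights satisfying Assumption 2.*

*(ii) Instead of Assumption 1, let $X$ be any centred eighth-order stationary process whose cumulants of orders two to eight are absolutely summable. Let the weights be fixed and satisfy Assumption 2, and let $\sup_\lambda\|\hat f(\lambda)\|=O_P(1)$. Then $\mathrm{Cov}(V_n)$ has a limit $\Sigma_\infty$, and in probability $\mathrm{Cov}^*(V_n^\circ)\to\Sigma_\infty$ and $V_n^\circ\xrightarrow{d}\mathcal N(0,\Sigma_\infty)$.*

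## 4. Choice of the parameters

One choice of $b$ and $\hat f$ serves all weights. Take $b=\lceil n^{3/7}\rceil$ and the Bartlett estimator
$$\hat f_{rs}(\lambda)=\frac1{2\pi}\sum_{|h|<\ell}\Big(1-\frac{|h|}{\ell}\Big)\hat\gamma_{rs}(h)e^{-ih\lambda},\qquad\ell=\lceil n^{1/4}\rceil.$$
It is nonnegative definite, being the convolution of $I$ with a Fejér kernel. This choice is guided by the bounds alone; we have not examined it numerically.

**Corollary 4.1.** *With this choice, $n\ge8$, and Assumptions 1 and 2 with $q\ge8$,*
$$\varrho_n\le C\Lambda^{5/4}n^{-1/14}(\log n)^{1/6}.$$
*Consequently $E\,\mathcal L(V_n,V_n^\circ)\to0$, uniformly in the weights, in each of the following cases.*

*(a) $q$ and $K$ are fixed and $J=O(n^c)$ with $c<q/70$.*

*(b) Assumption 1 holds for every $q\ge8$ with $K=K_0q^\nu$, where $K_0$ and $\nu\ge0$ are fixed, and $\log J=O(n^c)$ with $c<2/(56\nu+35)$.*

*In case (b), suppose also that the variances of the $V_{n,j}$ are bounded away from zero and that $\sup|\varphi_j|\le n^{1/2-c'}$ for some $c'>0$. Then $E\,\mathcal K(V_n,V_n^\circ)\to0$ provided $c$ is small enough in terms of $\nu$ and $c'$.*

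In case (b) the dimension may thus be exponential in a power of $n$. The family of statistics may contain all $m^2(2n-1)$ sample cross-covariances, together with the statistics of Example 2.3 for all truncation lags and all Fourier frequencies.

## 5. Appendix: Proofs

Replacing $X$ by $X/K$ and $\hat f$ by $\hat f/K^2$, we assume $K=1$. We write $\delta=\delta_q$. Assumption 1 remains true when $q$ is lowered to $4$, and all $L^2$ bounds below use $q=4$.

### Auxiliary results

Consider a countable family of independent innovations $e$, each with a position $\mathrm{pos}(e)\in\mathbb Z$. For a function $Y$ of them, let $Y^{(e)}$ result from replacing $e$ by an independent copy. Martingale differences satisfy $\|\sum D_i\|_p^2\le(p-1)\sum\|D_i\|_p^2$ for $p\ge2$ (Rio (2009), Theorem 2.1). For any enumeration of the innovations, the Doob differences of $Y$ are conditional expectations of the variables $Y-Y^{(e)}$. Hence
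$$\|Y^c\|_p^2\le p\sum_e\|Y-Y^{(e)}\|_p^2.\tag{5.1}$$

For a centred vector $U=(U_t)$ indexed by a finite interval $B$, define
$$\delta_U(t,l)^2=\sum_{\mathrm{pos}(e)=t-l}\|U_t-U_t^{(e)}\|_q^2,\qquad[U]=\sum_l\Big(\sum_t\delta_U(t,l)^2\Big)^{1/2}.$$
Call $U$ *regular* if $\delta_U(t,l)\le\delta(l)$ for all $t,l$. In that case $[U]\le\sqrt{|B|}$. Each $X_r=(X_r(t))_{t\in B}$ is regular. The next lemma is a variant of inequalities in Liu and Wu (2010).

**Lemma 5.1.** *(i) For every deterministic vector $c$,*
$$\|c^\top U\|_q\le\sqrt q\sum_l\Big(\sum_tc_t^2\delta_U(t,l)^2\Big)^{1/2}.$$
*The right side is at most $\sqrt q\,|c|_\infty[U]$, and at most $\sqrt q\,|c|_2$ if $U$ is regular.*

*(ii) If $U'$ is regular and all rows and columns of $A$ have Euclidean norm at most one, then $\|(U^\top AU')^c\|_{q/2}\le2q[U]$.*

*Proof.* Let $x_t\ge0$. Substituting $t=\mathrm{pos}(e)+l$ and using Minkowski's inequality in $l$ gives
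$$\Big(\sum_e\Big(\sum_tx_t\|U_t-U_t^{(e)}\|_q\Big)^2\Big)^{1/2}\le\sum_l\Big(\sum_tx_t^2\delta_U(t,l)^2\Big)^{1/2}.\tag{5.2}$$
Together with (5.1) this proves (i).

For (ii), put $x_t=\|(AU')_t\|_q$ and $y_u=\|(A^\top U)_u\|_q$. Since $U^{(e)}$ has the law of $U$, Hölder's inequality gives
$$\|U^\top AU'-(U^\top AU')^{(e)}\|_{q/2}\le\sum_tx_t\|U_t-U_t^{(e)}\|_q+\sum_uy_u\|U'_u-U_u'^{(e)}\|_q.\tag{5.3}$$
By (i), $x_t\le\sqrt q$. By (i) and Minkowski's inequality,
$$|y|_2\le\sqrt q\sum_l\Big(\sum_{t,u}A_{tu}^2\delta_U(t,l)^2\Big)^{1/2}\le\sqrt q\,[U].$$
By (5.2), each of the two sums in (5.3) has $\ell^2$ norm in $e$ at most $\sqrt q\,[U]$. Now apply (5.1). ∎

**Proof of Lemma 2.1.** Orthogonality of the Doob differences gives $|\gamma_{rs}(h)|\le\sum_l\delta(l)\delta(l+h)$. The first claim follows from $1+|h|\le(1+|l|)(1+|l+h|)$. The second follows from
$$EV_{n,j}=-\sqrt n\sum_ha_j(h)\gamma_{r_js_j}(h)\min(1,|h|/n).$$
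The third is Lemma 5.1(ii). ∎

We next make blocks independent by a standard coupling; compare Berkes, Hörmann and Schauer (2011). Partition an interval $B$ into $k$ intervals, called blocks, of length at most $b$. On each block define $\bar X(t)$ like $X(t)$, but with all innovations positioned outside that block replaced by fresh copies. Different blocks use independent copies. The blocks of $\bar X$ are then independent, each has the law of the same stretch of $X$, and every $\bar X_r$ is regular.

**Lemma 5.2.** *(i) We have $[X_r-\bar X_r]\le C\sqrt{k\log b}$ and*
$$\|Q_{j,B}(X)^c-Q_{j,B}(\bar X)^c\|_{q/2}\le Cq\sqrt{k\log b}.$$

*(ii) Fix $j,r$ and put $\beta_B(t)=\mathrm{Cov}(Q_{j,B}(X),X_r(t))$. Let $\bar\beta=b^{-1}\sum_{t=1}^b\beta_{[1,b]}(t)=\mathrm{Cov}(T_{1,j},S_{1,r})$. Then*
$$\sum_{t\in B}|\beta_B(t)|\le C|B|,\qquad\sum_{t=1}^b|\beta_{[1,b]}(t)-\bar\beta|\le Cb\,\omega.$$

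*Proof.* (i) Let $U=X_r-\bar X_r$, and let $d_t\in\{1,\dots,b\}$ be the distance from $t$ to the complement of its block. Replace the outside innovations one at a time and pass to the limit in $L^q$. This gives $\|U_t\|_q\le\sum_{|l|\ge d_t}\delta(l)\le1/d_t$.

If $t-l$ lies in the block of $t$, one innovation at that position affects $U_t$, and $\delta_U(t,l)\le2\min(\delta(l),\|U_t\|_q)$. Otherwise two innovations affect it, $\delta_U(t,l)\le\sqrt2\,\delta(l)$, and $\delta(l)\le1/d_t$. In both cases $\delta_U(t,l)\le2\min(\delta(l),1/d_t)$.

Each value of $d_t$ occurs at most twice per block, and $\sum_{d\le b}\min(x,1/d)^2\le\min(2x,bx^2)$ for $x\ge0$. Therefore
$$[U]\le C\sqrt k\Big(\sum_{|l|\le b}\sqrt{\delta(l)}+\sqrt b\sum_{|l|>b}\delta(l)\Big)\le C\sqrt{k\log b},$$
where the last step uses the Cauchy–Schwarz inequality with weights $1+|l|$. The second assertion follows by applying Lemma 5.1(ii) to both terms of
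$$X_r^\top AX_s-\bar X_r^\top A\bar X_s=(X_r-\bar X_r)^\top AX_s+(X_s-\bar X_s)^\top A^\top\bar X_r.$$

(ii) For a sign vector $c$ on $B$, Lemma 5.1 gives $|\mathrm{Cov}(Q_{j,B}(X),c^\top X_r)|\le C|B|$. This is the first bound.

Now let $B=[1,b]$ and $1\le h<b$. Let $B'$ be $[1,b-h]$ or $[1+h,b]$, and couple with respect to the partition $\{B',B\setminus B'\}$. For a sign vector $c$ on $B'$, independence and centring give
$$\mathrm{Cov}(Q_{j,B}(\bar X),c^\top\bar X_r)=\sum_{t\in B'}c_t\beta_{B'}(t).$$
Both arguments of this covariance have standard deviation at most $C\sqrt b$. By (i), their centred versions change by at most $C\sqrt{\log b}$ in $L^2$ when $\bar X$ is replaced by $X$. Thus $\sum_{t\in B'}|\beta_B(t)-\beta_{B'}(t)|\le Cb\,\omega$.

By stationarity, $\beta_{[1,b-h]}(t)=\beta_{[1+h,b]}(t+h)$. It follows that $\sum_{t\le b-h}|\beta_B(t)-\beta_B(t+h)|\le Cb\,\omega$. Summing over $h$ gives $\sum_{t,u\in B}|\beta_B(t)-\beta_B(u)|\le Cb^2\omega$, which implies the second bound. ∎

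A polynomial $Y$ of degree at most two in normal variables satisfies $\|Y\|_p\le Cp\|Y\|_2$ for $p\ge2$ (Janson (1997), Chapter 5). Taking $p=2\log J$, any family of at most $J^2$ such polynomials satisfies
$$\big\|\max_\alpha|Y_\alpha|\big\|_2\le C\log J\,\max_\alpha\|Y_\alpha\|_2.\tag{5.4}$$
The next lemma uses Gaussian interpolation in the manner of Koike (2019a). Here neither vector needs to be close to normal.

**Lemma 5.3.** *Let $\xi$ be a standard normal vector. For $i=0,1$ and $j\le J$, let*
$$U_j^i=(c_j^i)^\top\xi+(\xi^\top H_j^i\xi)^c,$$
*with $H_j^i$ symmetric and $\mathrm{Var}(U_j^i)\le C$. Suppose that, for all $i,j,j'$,*
$$\|H_j^1-H_j^0\|\le\tau,\qquad|H_{j'}^i(c_j^1-c_j^0)|_2\le\tau,\qquad|\mathrm{Cov}(U^1)-\mathrm{Cov}(U^0)|_{\max}\le\tau.$$
*Then $|E\psi(U^1)-E\psi(U^0)|\le C\langle\psi\rangle_2\,\tau\log J$ for every test function $\psi$.*

*Proof.* Write $\dot U=U^1-U^0$, $\dot c_j=c_j^1-c_j^0$ and $\dot H_j=H_j^1-H_j^0$. Let $G'\sim\mathcal N(0,\mathrm{Cov}(\dot U))$ be independent of $\xi$. For $0\le\theta\le1$ put
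$$U^\theta=U^0+\theta\dot U+\sqrt{\theta(1-\theta)}\,G',\qquad c_j^\theta=c_j^0+\theta\dot c_j,\qquad H_j^\theta=H_j^0+\theta\dot H_j.$$
Gaussian integration by parts gives $E[\dot U_j\phi(\xi)]=E[(\dot c_j+\dot H_j\xi)^\top\nabla\phi(\xi)]$. Integrating by parts also in $G'$, we obtain for $0<\theta<1$
$$\frac{d}{d\theta}E\psi(U^\theta)=\sum_{j,j'}E\Big[\partial_{jj'}\psi(U^\theta)\Big(\Xi_{jj'}+\big(\tfrac12-\theta\big)\mathrm{Cov}(\dot U_j,\dot U_{j'})\Big)\Big],$$
where $\Xi_{jj'}=(\dot c_j+\dot H_j\xi)^\top(c_{j'}^\theta+2H_{j'}^\theta\xi)$.

We have $E\,\Xi_{jj'}=\mathrm{Cov}(\dot U_j,U^0_{j'}+\theta\dot U_{j'})$. After symmetrisation in $(j,j')$, the mean of the inner bracket is therefore $\frac12(\mathrm{Cov}(U^1)-\mathrm{Cov}(U^0))_{jj'}$. Its centred part is
$$\Xi_{jj'}^c=2\dot c_j^\top H_{j'}^\theta\xi+(c_{j'}^\theta)^\top\dot H_j\xi+2(\xi^\top\dot H_jH_{j'}^\theta\xi)^c.$$
Since $\mathrm{Var}(U_j^i)=|c_j^i|_2^2+2\|H_j^i\|_F^2\le C$, this has $L^2$ norm at most $C\tau$. Apply (5.4) and integrate over $\theta$. ∎

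The smoothing in the last auxiliary lemma is that of Chernozhukov, Chetverikov and Kato (2013).

**Lemma 5.4.** *Suppose that $|E\psi(U)-E\psi(U')|\le\sum_{i=1}^3x_i\langle\psi\rangle_i$ for all test functions $\psi$. Let $D$ have at most $J$ rows, each of $\ell^1$ norm at most one. Then*
$$\mathcal L(DU,DU')\le C\big(x_1^{1/2}+(x_2\log J)^{1/3}+(x_3\log^2J)^{1/4}\big).$$

*Proof.* Let $R$ be a nonempty rectangle other than the whole space. There are at most $2J$ affine functions $h_\alpha$, with gradients of $\ell^1$ norm at most one, such that for all $\epsilon\ge0$ we have $Dx\in R^\epsilon$ exactly when $\max_\alpha h_\alpha(x)\le\epsilon$.

Fix $\epsilon>0$, and put $\beta=2\log(2J)/\epsilon$ and $h=\beta^{-1}\log\sum_\alpha e^{\beta h_\alpha}$. Then $0\le h-\max_\alpha h_\alpha\le\epsilon/2$, and differentiation gives $\langle h\rangle_i\le C\beta^{i-1}$. Let $\phi:\mathbb R\to[0,1]$ be a fixed smooth function which equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Then $\psi=\phi(h/\epsilon)$ satisfies
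$$1_R(Dx)\le\psi(x)\le1_{R^\epsilon}(Dx),\qquad\langle\psi\rangle_i\le C\epsilon^{-i}(\log J)^{i-1}.$$
For $\epsilon$ equal to the asserted bound with a large enough constant, $\sum_ix_i\langle\psi\rangle_i\le\epsilon$. ∎

### Proofs of the results of Sections 3 and 4

**Proof of Lemma 3.2.** Let $y_t$ and $y_t'$ be coordinates of $Y_t^c$. Note that $T_{t,j}=b^{-1/2}Q_{j,[t,t+b-1]}(X)$. Lemma 5.1 and (5.3) give
$$\|y_t\|_{q/2}\le2q,\qquad\sum_e\|y_t-y_t^{(e)}\|_{q/2}\le2\sqrt{qb}.$$
By Hölder's inequality, $\sum_e\|y_ty_t'-(y_ty_t')^{(e)}\|_{q/4}\le Cq^{3/2}\sqrt b$. Apply (5.1) and (5.2) to these stationary sequences, with exponents $q/2$ and $q/4\ge2$. This yields
$$\Big\|\frac1N\sum_ty_t\Big\|_{q/2}\le Cq\sqrt{b/N},\qquad\Big\|\frac1N\sum_t(y_ty_t')^c\Big\|_{q/4}\le Cq^2\sqrt{b/N}.$$
Since $N\ge n/2$, each entry of $\hat\Omega-\Omega$ has $L^{q/4}$ norm at most $Cq^2\sqrt{b/n}$. Taking the maximum over at most $9J^2$ entries costs a factor $(9J^2)^{4/q}$. ∎

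**Proof of Lemma 3.3.** Partition $[1,n]$ into $k=\lceil n/b\rceil\le2n/b$ consecutive blocks $B_1,\dots,B_k$, all but possibly the last of length $b$. For $t,u\in[1,n]$, let $\chi^0(t,u)$ be the indicator that $t$ and $u$ lie in different blocks, and let $\chi^1(t,u)=w(t-u)$. Both are set to zero outside $[1,n]^2$. Define
$$A_j^i(t,u)=n^{-1/2}a_j(t-u)\chi^i(t,u),\qquad F_j(x)=x_{r_j}^\top A_j^0\,x_{s_j}.$$
The rows and columns of $A_j^i$ have norm at most $n^{-1/2}$, so $\|A_j^i\|_F\le1$. We pass from $V_n$ to $V_n^\circ$ in four steps. Only the second needs $q>4$.

*Step 1: independent blocks.* Let $\bar V_j=n^{-1/2}Q_{j,[1,n]}(\bar X)^c$. Lemmas 2.1 and 5.2(i) give
$$E|V_n-\bar V|_\infty\le n^{-1/2}+CqJ^{2/q}\omega\le C\Lambda\omega.$$
With $q=4$ they give $|\mathrm{Cov}(V_n)-\mathrm{Cov}(\bar V)|_{\max}\le C\omega$.

*Step 2: normal blocks.* We use Lindeberg's replacement method for multilinear forms, as in Rotar (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). Let $\zeta_i$ consist of $(\bar X(t))_{t\in B_i}$ and the vector $v_i=(n^{-1/2}Q_{j,B_i}(\bar X)^c)_{j\le J}$. The $\zeta_i$ are independent and centred, and
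$$\bar V=\Phi(\zeta_1,\dots,\zeta_k):=\sum_iv_i+F(\bar X).$$
The map $\Phi$ is affine in each argument, because $A_j^0$ vanishes within blocks. Let the $\zeta_i'$ be independent centred normal vectors with the same covariances as the $\zeta_i$, independent of everything else. Put $V^G=\Phi(\zeta_1',\dots,\zeta_k')$.

Fix $i$ and take the arguments $\zeta_1',\dots,\zeta_{i-1}',z,\zeta_{i+1},\dots,\zeta_k$. Then $\Phi=\Phi_i+\mathsf L_iz$, where $(\Phi_i,\mathsf L_i)$ is independent of $\zeta_i$ and $\zeta_i'$. In the Taylor expansion of $\psi$ at $\Phi_i$, the terms of order at most two have equal means for $z=\zeta_i$ and $z=\zeta_i'$. The remainders have mean absolute value at most $\langle\psi\rangle_3E|\mathsf L_iz|_\infty^3$.

Let $x$ denote the series formed by these arguments, and let $v$ be the vector part of $z$. Then
$$(\mathsf L_iz)_j=v_j+\sum_{t\in B_i}x_{r_j}(t)(A_j^0x_{s_j})_t+\sum_{u\in B_i}x_{s_j}(u)\big((A_j^0)^\top x_{r_j}\big)_u.$$
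Treating normal and non-normal blocks separately, Lemma 5.1(i) gives $\|c^\top x_r\|_q\le C\sqrt q\,|c|_2$. So the coefficients $(A_j^0x_{s_j})_t$ have $L^q$ norm at most $C\sqrt{q/n}$. For $t\in B_i$ they depend only on the other blocks. Conditioning on those blocks, the first sum has $L^q$ norm at most
$$C\sqrt q\Big(\sum_{t\in B_i}\|(A_j^0x_{s_j})_t\|_q^2\Big)^{1/2}\le Cq\sqrt{b/n}.$$
The second sum is bounded in the same way, and $\|v_j\|_{q/2}\le Cq\sqrt{b/n}$ by Lemma 5.1(ii). As $q/2\ge3$, it follows that $E|\mathsf L_iz|_\infty^3\le C\Lambda^3(b/n)^{3/2}$. Summing over $i$ gives
$$|E\psi(\bar V)-E\psi(V^G)|\le C\langle\psi\rangle_3\Lambda^3\sqrt{b/n}.$$
For quadratic $\psi$ there is no remainder, so $\mathrm{Cov}(V^G)=\mathrm{Cov}(\bar V)$.

*Step 3: estimated covariances.* From now on the data are fixed, with $\Delta\le1$. Let $\Sigma_{rs},\bar\Sigma_{rs},\Sigma_{rs}^*,\Sigma_{rs}^\circ$ be the $n\times n$ cross-covariance matrices of components $r$ and $s$ of $X,\bar X,X^*,X^\circ$. The first two have operator norm at most one. We claim that
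$$\|\Sigma_{rs}^\circ-\Sigma_{rs}\|\le C\vartheta,\qquad\sum_{t,u}|(\Sigma_{rs}-\bar\Sigma_{rs})_{tu}|\le2n/b.\tag{5.5}$$
The second bound holds because at most $k|h|$ pairs at lag $h$ lie in different blocks.

For the first, $\Sigma_{rs}^*$ is a submatrix of the $2n\times2n$ circulant matrix with eigenvalues $2\pi\hat f_{rs}(\mu_l)$. With $f$ in place of $\hat f$, its entries would be $\sum_{i\in\mathbb Z}\gamma_{rs}(t-u+2ni)$. Hence $\|\Sigma_{rs}^*-\Sigma_{rs}\|\le2\pi\eta+1/n$. Let $\Pi$ be the orthogonal projection onto the constant vector $\mathbf 1$. Then
$$\Sigma_{rs}^\circ=(\mathrm{Id}-\Pi)\Sigma_{rs}^*(\mathrm{Id}-\Pi)+\mathrm{Cov}^*(S_r^+,S_s^+)\,\Pi,$$
and $|\mathrm{Cov}^*(S_r^+,S_s^+)-2\pi f_{rs}(0)|\le\Delta+1/b$. The vector $\Sigma_{rs}\mathbf 1-2\pi f_{rs}(0)\mathbf 1$ has $\ell^1$ norm at most $\sum_h|h||\gamma_{rs}(h)|\le1$, and the same is true with $\Sigma_{rs}^\top$. So $\Sigma_{rs}\Pi$, $\Pi\Sigma_{rs}$ and $\Pi\Sigma_{rs}\Pi$ are all within $n^{-1/2}$ of $2\pi f_{rs}(0)\Pi$ in operator norm. This proves (5.5).

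Write $V^G=v^0+F(Z^0)$, where $(v^0,Z^0)$ is centred normal with the covariance of $(\sum_iv_i,\bar X)$. Note that $EF(Z^0)=0$. Put $(v^1,Z^1)=(V_n^+,X^\circ)$, and let $\mathsf D$ be its covariance matrix minus that of $(v^0,Z^0)$. The indices of $\mathsf D$ are the $j\le J$ and the pairs $(r,t)$. We have
$$|\mathsf D_{jj'}|\le\Delta+Cb/n,\qquad\sum_{t=1}^n|\mathsf D_{j,(r,t)}|\le C\sqrt n\,(\Delta+\omega+b/n).\tag{5.6}$$
The first bound holds because a full block has $\mathrm{Cov}(v_i)=(b/n)\mathrm{Cov}(T_1)$, and an incomplete block contributes $O(b/n)$. For the second, $\mathrm{Cov}(v_j^0,Z_r^0(t))=n^{-1/2}\beta_{B_i}(t)$ for $t\in B_i$, whereas
$$\mathrm{Cov}^*(V_{n,j}^+,X_r^\circ(t))=n^{-1/2}\mathrm{Cov}^*(V_{n,j}^+,S_r^+)$$
is within $n^{-1/2}\Delta$ of $n^{-1/2}\bar\beta$. Now apply Lemma 5.2(ii), using its first bound for an incomplete block.

Let $(v^\theta,Z^\theta)$ be centred normal with the linearly interpolated covariance, and put $U^\theta=v^\theta+F(Z^\theta)^c$. The Gaussian interpolation formula gives
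$$\frac d{d\theta}E\psi(U^\theta)=\frac12\sum_{j,j'}E\big[\partial_{jj'}\psi(U^\theta)\,\Theta_{jj'}\big],\qquad\Theta_{jj'}=\sum_{\alpha,\alpha'}\mathsf D_{\alpha\alpha'}\,\partial_\alpha U_j^\theta\,\partial_{\alpha'}U_{j'}^\theta.\tag{5.7}$$
First derivatives of $\psi$ do not appear. Their coefficient $\frac12\sum\mathsf D_{\alpha\alpha'}\partial_{\alpha\alpha'}F_j$ equals $\frac d{d\theta}EF_j(Z^\theta)$ and is cancelled by the centring.

The derivative $\partial_{(r,t)}F_j(Z^\theta)$ vanishes unless $r\in\{r_j,s_j\}$. By (5.5) each $Z_r^\theta$ has a covariance matrix of bounded operator norm, so this derivative has $L^4$ norm at most $Cn^{-1/2}$. For any $n\times n$ matrix $\mathsf E$, it follows that
$$\big\|(\nabla_rF_j)^\top\mathsf E\,\nabla_sF_{j'}\big\|_2\le C\min\Big(\|\mathsf E\|,\ n^{-1}\sum_{t,u}|\mathsf E_{tu}|\Big).$$
Apply this to the two matrices in (5.5), and use (5.6) for the other terms of $\Theta_{jj'}$. We obtain $\|\Theta_{jj'}\|_2\le C\vartheta$.

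By (5.4) and (5.7), the vector $V^\dagger=V_n^++F(X^\circ)-E^*F(X^\circ)$ satisfies
$$|E\psi(V^G)-E^*\psi(V^\dagger)|\le C\langle\psi\rangle_2\,\vartheta\log J.$$
Taking $\psi(x)=x_jx_{j'}$ in (5.7) gives $|\mathrm{Cov}(V^G)-\mathrm{Cov}^*(V^\dagger)|_{\max}\le C\vartheta$.

*Step 4: from blocks to lag weights.* The vector $V_n^\circ$ arises from $V^\dagger$ by replacing $A_j^0$ with $A_j^1$. The difference of these matrices vanishes for $|t-u|\ge b$. Its absolute row and column sums are thus at most $\sqrt{2b/n}$, and so is its operator norm.

Write $(V_n^+,X^\circ)$ as a linear image of a standard normal vector $\xi$, with $X_r^\circ=L_r\xi$. Then $\|L_r\|^2=\|\Sigma_{rr}^\circ\|\le C$. Both $V^\dagger$ and $V_n^\circ$ have the form in Lemma 5.3, with $H_j^i$ the symmetric part of $L_{r_j}^\top A_j^iL_{s_j}$. Their variances are bounded, their linear parts are equal, and $\|H_j^1-H_j^0\|\le C\sqrt{b/n}$.

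It remains to compare covariances. Linear and centred quadratic parts are uncorrelated. By Isserlis' formula the quadratic parts have covariance
$$\mathrm{tr}\big((A_j^i)^\top\Sigma^\circ_{r_jr_{j'}}A_{j'}^i\,\Sigma^\circ_{s_{j'}s_j}\big)+\mathrm{tr}\big((A_j^i)^\top\Sigma^\circ_{r_js_{j'}}(A_{j'}^i)^\top\Sigma^\circ_{r_{j'}s_j}\big).\tag{5.8}$$
By (5.5) and $\|A_j^i\|_F\le1$, replacing $\Sigma^\circ$ by $\Sigma$ changes this by at most $C\vartheta$. The first trace then equals
$$\sum_{x,y\in\mathbb Z}\gamma_{r_jr_{j'}}(x)\gamma_{s_js_{j'}}(y)\sum_ha_j(h)\,a_{j'}(h-x+y)\,p^i(h,x,y),$$
where $p^i(h,x,y)=n^{-1}\sum_u\chi^i(u+h,u)\,\chi^i(u+h-x,u-y)$. For both $i=0$ and $i=1$,
$$\Big|p^i(h,x,y)-\Big(1-\frac{|h|}n\Big)_++\Big(1-\frac{|h|}b\Big)_+\Big|\le C\Big(\frac{|x|+|y|}b+\frac bn\Big).\tag{5.9}$$

For $x=y=0$, (5.9) follows from
$$p^0(h,0,0)=\Big(1-\frac{|h|}n\Big)_+-\frac1n\sum_{l=1}^k(|B_l|-|h|)_+,\qquad p^1(h,0,0)=w(h)^2\Big(1-\frac{|h|}n\Big)_+.$$
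For general $x,y$ and $i=0$, note that a shift by $x$ moves at most $k|x|$ points out of their blocks. For $i=1$, it moves at most $|x|$ points out of $[1,n]$, and
$$|w(h)w(h')-w(h)^2|\le|w(h')^2-w(h)^2|\le|h-h'|/b.$$
This proves (5.9).

By (5.9), the Cauchy–Schwarz inequality in $h$, and Lemma 2.1, the first traces for $i=0$ and $i=1$ differ by at most $C(1/b+b/n)$. Since $\chi^i$ is symmetric, the second trace has the same form, with $a_{j'}(-\,\cdot)$ in place of $a_{j'}$ and with $r_{j'}$ and $s_{j'}$ exchanged. Hence $|\mathrm{Cov}^*(V^\dagger)-\mathrm{Cov}^*(V_n^\circ)|_{\max}\le C\vartheta$, and Lemma 5.3 gives
$$|E^*\psi(V^\dagger)-E^*\psi(V_n^\circ)|\le C\langle\psi\rangle_2\,\vartheta\log J.$$
Adding the four steps and using $\log J\le\Lambda$ completes the proof. ∎

**Proof of Theorem 3.4.** Assertion (ii) follows directly from Lemmas 3.2 and 3.3. For (i) and (iii) we may assume $\varrho_n\le1$. We prove them for $DV_n$, with any $D$ as in Lemma 5.4.

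Lemmas 3.3 and 5.4 give
$$\mathcal L(DV_n,DV_n^\circ)\le C\Big\{\Lambda^{2/3}\big(\min(\Delta,1)+\omega+\sqrt{b/n}\big)^{1/3}+\Lambda^{5/4}(b/n)^{1/8}\Big\}.$$
This also holds when $\Delta>1$, because $\mathcal L\le1$. Take expectations, and use Jensen's inequality and Lemma 3.2. Since $\Lambda^{4/3}(b/n)^{1/6}=(\Lambda(b/n)^{1/8})^{4/3}\le\varrho_n$, we obtain
$$E\,\mathcal L(DV_n,DV_n^\circ)\le C\varrho_n.\tag{5.10}$$
This proves (i).

For (iii), the Toeplitz matrix $(a_j(t-u))$ has operator norm at most $\sup|\varphi_j|$. Removing its diagonal blocks gives $\|A_j^0\|\le\kappa+\sqrt{2b/n}$. Apply Lemma 5.3 to $U^1=V^G$ and $U^0=G$, for which $H_j^0=0$. By Steps 1 and 2, their covariances differ by at most $C\omega$, so we may take $\tau=C(\kappa+\sqrt{b/n}+\omega)$. Together with Steps 1 and 2 and Lemma 5.4, this yields
$$\mathcal L(DV_n,DG)\le C(\varrho_n+\Lambda^{2/3}\kappa^{1/3}).\tag{5.11}$$

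Nazarov's inequality states that a centred normal vector $Z\in\mathbb R^p$ with all variances at least $\sigma^2$ satisfies
$$P(Z\le y+\epsilon\mathbf 1)-P(Z\le y)\le\epsilon\,\sigma^{-1}\big(\sqrt{2\log p}+2\big)$$
for all $y\in\mathbb R^p$ and $\epsilon>0$; see Chernozhukov, Chetverikov and Kato (2017). Suppose that the coordinates of $DG$ have variances at least $\sigma^2$. Apply the inequality to $(DG,-DG)$, for enlarged and for shrunken rectangles. For any random vector $U$ this gives
$$\mathcal K(U,DG)\le C\sigma^{-1}\sqrt{\log J}\;\mathcal L(U,DG).\tag{5.12}$$
Assertion (iii) follows from (5.10)–(5.12) and the triangle inequality. ∎

**Proof of Theorem 3.5.** The normalisation $K=1$ replaces $g$ by $K^{-2}g(K^2\,\cdot)$ and $K_g$ by $K^2K_g$. After this replacement put $\epsilon=\Lambda K_g^{1/2}n^{-1/4}$. We may assume $\varrho_n+\epsilon\le1$.

Let $Z=|V_n|_\infty+|V_n^\circ|_\infty$. Lemma 2.1 and (5.4) give $E[Z^21_{\{\Delta\le1\}}]\le C\Lambda^2$, and Lemma 3.2 gives $P(\Delta>1)\le C\varrho_n$. If $Z\le\sqrt n/K_g$, Taylor's formula shows that both $|W_n-DV_n|_\infty$ and $|W_n^\circ-DV_n^\circ|_\infty$ are at most $K_gZ^2/\sqrt n$. By Markov's inequality, each of them exceeds $\epsilon$ with unconditional probability at most $C(\varrho_n+\epsilon)$.

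Since $\mathcal L(U,U')\le\epsilon+P(|U-U'|_\infty>\epsilon)$, it follows that
$$\mathcal L(W_n,DV_n)+E\,\mathcal L(W_n^\circ,DV_n^\circ)\le C(\varrho_n+\epsilon).$$
Both assertions now follow from (5.10)–(5.12). ∎

**Proof of Theorem 3.7.** In this proof constants may depend on $J$ and on the process.

(i) Only Lemma 3.2 and Step 2 used more than four moments. For $\tau\in\mathbb N$, truncate $E[X_r(t)\mid e_{t-\tau},\dots,e_{t+\tau}]$ at $\pm\tau$ and centre the result. Call it $X_r^\tau(t)$. Conditioning and truncation do not increase the dependence coefficients, so $X_r^\tau$ is regular for $q=4$. It also satisfies Assumption 1 with $q=8$ and a constant depending on $\tau$. By dominated convergence,
$$\alpha_\tau=2\sum_l\min\Big(\delta_4(l),\ \max_r\|X_r(0)-X_r^\tau(0)\|_4\Big)\to0\qquad(\tau\to\infty).$$

Mark quantities built from $X^\tau$ by a superscript $\tau$. On any interval $B$, both $[X_r-X_r^\tau]$ and $[\bar X_r-\bar X_r^\tau]$ are at most $\alpha_\tau\sqrt{|B|}$. By Lemma 5.1, the coordinates of $(Y_t-Y_t^\tau)^c$ and of $\bar V-\bar V^\tau$ have $L^2$ norm at most $C\alpha_\tau$. The Cauchy–Schwarz inequality and Lemma 3.2 for $X^\tau$ give
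$$E|\hat\Omega-\Omega|_{\max}\le C\alpha_\tau+C_\tau\sqrt{b/n}.$$

Choose $(\zeta_i',\zeta_i'^{\,\tau})$ jointly normal with the covariance of $(\zeta_i,\zeta_i^\tau)$. The square of $\bar V_j-\bar V_j^\tau$ has degree at most two in each block, so its mean is unchanged by this replacement. Thus $\|V_j^G-V_j^{G,\tau}\|_2\le C\alpha_\tau$. Step 2 for $X^\tau$ now gives
$$|E\psi(\bar V)-E\psi(V^G)|\le C\alpha_\tau\langle\psi\rangle_1+C_\tau\langle\psi\rangle_3\sqrt{b/n}.$$
All these bounds are uniform in the weights. With Steps 1, 3 and 4 and Lemma 5.4, they show that $\limsup_n\sup E\,\mathcal L(V_n,V_n^\circ)\le C\alpha_\tau^{1/3}$. Let $\tau\to\infty$.

(ii) The variance of $Q_{j,B}(X)$ consists of two traces as in (5.8) and a fourth-order cumulant term. By summability it is at most $C|B|\sum_ha_j(h)^2$. We show that $\mathrm{Cov}(V_n)$, $\mathrm{Cov}(T_1)$ and $\mathrm{Cov}^*(V_n^+)$ have a common limit. By the variance bound it suffices to treat finitely supported $a_j$, and by bilinearity single lags.

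In that case $T_{t,j}^c$ is $b^{-1/2}$ times a sum of $b-O(1)$ consecutive terms of a centred lagged product process. By the product theorem for cumulants (Brillinger (1981), Theorem 2.3.2), these processes have absolutely summable joint cumulants up to order four. So $\mathrm{Cov}(T_1)$ and $\mathrm{Cov}(V_n)$ both converge to their long-run covariance matrix. Moreover,
$$\sum_u|\mathrm{Cov}(T_{t,j},T_{u,j'})|\le Cb,\qquad\sum_u|\mathrm{cum}(T_{t,j},T_{t,j'},T_{u,j},T_{u,j'})|\le C.$$
Hence $N^{-1}\sum_tT_{t,j}^c$ and $N^{-1}\sum_tT_{t,j}^cT_{t,j'}^c$ have variance $O(b/n)$. This proves $\mathrm{Cov}^*(V_n^+)\to\Sigma_\infty$ in probability.

The vector $V_n^+$ is conditionally normal. The representation in Step 3 gives $\|\Sigma_{rs}^\circ\|=O_P(1)$. By (5.8) and dominated convergence,
$$\mathrm{Var}^*(V_{n,j}^\circ-V_{n,j}^+)\le O_P(1)\sum_ha_j(h)^2w(h)^2=o_P(1).$$
The assertions follow. ∎

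**Proof of Corollary 4.1.** By Lemma 2.1, the bias of $\hat f_{rs}$ is at most $C/\ell$. By Lemma 5.1(ii), $\|\hat f_{rs}(\lambda)^c\|_{q/2}\le Cq\sqrt{\ell/n}$ for each $\lambda$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree less than $\ell$ is at most twice its maximum modulus on a grid of $C\ell$ equidistant points. Since $q\ge8$,
$$E\eta\le C\big(\ell^{-1}+q(J^2\ell)^{2/q}\sqrt{\ell/n}\big)\le C\Lambda n^{-1/4}.$$
Substituting this and $b=\lceil n^{3/7}\rceil$ gives the bound on $\varrho_n$.

Returning to general $K$, we have $\mathcal L(V_n,V_n^\circ)\le\max(1,K^2)\,\mathcal L(V_n/K^2,V_n^\circ/K^2)$. In case (a), $\Lambda^{5/4}=O(n^{5c/q})$ and $5c/q<1/14$. In case (b) take $q=8\log J$. Then $\Lambda\le C\log J$ and
$$E\,\mathcal L(V_n,V_n^\circ)=O\big((\log J)^{2\nu+5/4}\,n^{-1/14}(\log n)^{1/6}\big)=o(1).$$
Under the additional conditions, the bound of Theorem 3.4(iii) is at most a fixed power of $\log J$ times a negative power of $n$. This proves the last assertion. ∎
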